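\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,appendix,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Maximal multistability of evolutionary games with edge-dependent environmental feedback in networks of communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Betz, Fu, and Masuda introduced an eco-evolutionary game on two communities in which each type of edge has its own environment, with cooperation dominant in a depleted environment and defection dominant in a replete one. They found pairs of coexisting stable equilibria and suggested that multistability is common on larger networks. We ask how many linearly stable equilibria can coexist. For two communities with inter-community rate $\delta$, the maximum over payoffs and recovery ratios is exactly two if $\delta\le 2/3$ and exactly four if $\delta>2/3$. For $N$ communities, we fix the payoffs and maximize over symmetric interaction rates and recovery ratios. Under a payoff condition weaker than stability of the well-mixed model, the maximum lies between $N!\,e^{-o(N)}$ and $(4N+10)^N$. For all other payoffs it is at most $2^N$. For a class of games that includes the numerical example of the original study, suitably weighted networks have $N^{N-o(N)}$ stable equilibria even when all edges share one recovery ratio. If environments obeying the same type of law are placed on nodes, the number is at most exponential.
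\end{abstract}

\textbf{keywords}: feedback-evolving games, multistability, community structure, hyperplane arrangements

\section{Introduction}

In a feedback-evolving game, the players' actions alter an environment that in turn sets their payoffs. In the model of Weitz et al.\ \cite{Weitz}, cooperators restore a resource and an abundant resource rewards defectors. This model has at most one stable equilibrium. Bistability appears when further ingredients, such as intrinsic resource dynamics, are added \cite{Tilman}.

Population structure is another such ingredient. Several studies couple two populations through one shared environment \cite{Gong,Paarporn}. Betz, Fu, and Masuda \cite{BFM} instead gave a separate environment to each of the three types of edge in a two-community network. They reported eleven pairs of simultaneously stable equilibria, occurring when the inter-community rate $\delta$ exceeds $0.75$ or, for some pairs, about $0.9$. They suggested that multistability may be widespread on other networks and proposed the general edge-dependent model for future study. Their later model, with a binary environment on each edge between individuals, shows bistability in well-mixed populations \cite{BFM2}.

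These studies leave open how many stable states can coexist, even for two communities. For large systems, related models point to exponential growth. This is the scale of the maximal number of evolutionarily stable strategies in matrix games \cite{Bomze}, of the states obtained by weakly coupling multistable blocks \cite{Boudourides}, and of the stable fixed points of random neural networks with dynamic edges \cite{Clark}.

In this article, we count linearly stable equilibria under the payoff inequalities of \cite{BFM}. For two communities, we find the exact maximum for every $\delta$: it jumps from two to four as $\delta$ passes $2/3$. For $N$ communities with freely chosen symmetric rates and recovery ratios, the maximum is $N^Ne^{O(N)}$ for every game that is stable in a well-mixed population, and we identify exactly the games for which it is superexponential. Under an additional condition on the game, we obtain $N^{N-o(N)}$ stable equilibria by choosing the interaction rates alone. These are extremal results, and the large networks that we construct have very unequal rates.

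Section~\ref{sec:model} sets up the model, and Section~\ref{sec:two} treats two communities. Sections~\ref{sec:N} and \ref{sec:common} treat $N$ communities with edge-dependent and common recovery ratios, respectively. Case analyses and Jacobian calculations are in the appendices.

\section{Model}\label{sec:model}

Let $x_i\in[0,1]$ be the fraction of cooperators in community $i\in\{1,\dots,N\}$. Communities $i$ and $j$ interact at rate $w_{ij}=w_{ji}\ge0$. We call $\{i,j\}$ an edge if $w_{ij}>0$, and a loop if also $i=j$. Each edge has an environmental state $n_{ij}=n_{ji}\in[0,1]$ and payoff matrix $A(n_{ij})$, where
\[
A(n)=(1-n)\begin{pmatrix}R_0&S_0\\T_0&P_0\end{pmatrix}+n\begin{pmatrix}R_1&S_1\\T_1&P_1\end{pmatrix}.
\]
As in \cite{BFM}, we assume throughout that
\begin{equation}\label{ineq}
a=R_0-T_0>0,\quad b=S_0-P_0>0,\quad c=T_1-R_1>0,\quad d=P_1-S_1>0.
\end{equation}
The functions $\alpha(x)=ax+b(1-x)$, $\beta(x)=cx+d(1-x)$, and $h=\alpha+\beta$ are positive on $[0,1]$. The payoff advantage of cooperation against a community in state $x$ is
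\[
g(x,n)=(1-n)\alpha(x)-n\beta(x)=\alpha(x)-nh(x).
\]
Its slope in $x$ is $s(n)=(1-n)(a-b)-n\sigma$, where $\sigma=c-d$. With $\omega=bc-ad$, we have
\begin{equation}\label{ident}
\alpha(y)\beta(x)-\alpha(x)\beta(y)=\omega(x-y),\qquad s\bigl(\alpha(x)/h(x)\bigr)=-\omega/h(x).
\end{equation}
The payoff condition for stability found in \cite{Weitz,BFM} is $\omega>0$.

Let $\theta_{ij}=\theta_{ji}>0$ be the recovery ratio of an edge, i.e., the ratio of enhancement to degradation. We call $z_{ij}=2/(1+\theta_{ij})\in(0,2)$ its threshold. With $\phi(x)=x(1-x)$ and $\kappa_{ij}=1/z_{ij}$, the dynamics are
\begin{align}
\dot x_i&=\phi(x_i)F_i,\qquad F_i=\sum_jw_{ij}\,g(x_j,n_{ij}),\label{dx}\\
\dot n_{ij}&=\kappa_{ij}\,\phi(n_{ij})\,(x_i+x_j-z_{ij}).\label{dn}
\end{align}
The five-dimensional model of \cite{BFM} is the case $N=2$, $w_{11}=w_{22}=1-\delta$, and $w_{12}=\delta\in(0,1)$.

The \emph{reflection} $x_i\mapsto1-x_i$, $n_{ij}\mapsto1-n_{ij}$ replaces $(a,b,c,d)$ by $(d,c,b,a)$ and $z_{ij}$ by $2-z_{ij}$. It preserves $\omega$ and $\kappa_{ij}$. Wherever we appeal to it, the argument uses only that $\kappa_{ij}$ is a positive number determined by the threshold.

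An equilibrium is \emph{stable} if all eigenvalues of its Jacobian have negative real part. A community is \emph{mixed} if $0<x_i<1$, and an edge is \emph{active} if $0<n_{ij}<1$. The Jacobian row of a variable equal to $0$ or $1$ vanishes off the diagonal. Therefore, a state is a stable equilibrium if and only if the following conditions hold.
\begin{itemize}
\item[(C1)] $F_i$ is negative, zero, or positive according as $x_i=0$, $0<x_i<1$, or $x_i=1$.
\item[(C2)] $x_i+x_j-z_{ij}$ is negative, zero, or positive according as $n_{ij}=0$, $0<n_{ij}<1$, or $n_{ij}=1$.
\item[(C3)] The submatrix $J$ of the Jacobian indexed by the mixed communities and active edges has only eigenvalues with negative real part.
\end{itemize}
In particular, a stable equilibrium with a mixed community satisfies
\begin{equation}\label{trace}
\operatorname{tr}J=\sum_i\phi(x_i)\,w_{ii}\,s(n_{ii})<0.
\end{equation}

\begin{lemma}\label{lem:x}
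Distinct stable equilibria have distinct vectors $(x_1,\dots,x_N)$.
\end{lemma}
\begin{proof}
Two stable equilibria with the same $x$ have the same active edges and agree on all other edges, by (C2). Let $t_{ij}=w_{ij}h(x_i)h(x_j)(n_{ij}-n'_{ij})$, which is symmetric. By (C1), $\sum_jt_{ij}=0$ for each mixed $i$. Thus $\sum_{i,j}t_{ij}(\mathbf e_i+\mathbf e_j)$ vanishes on the mixed coordinates, where $\mathbf e_i$ is the $i$th unit vector. Restricted to these coordinates, the vectors $\mathbf e_i+\mathbf e_j$ of the active edges are, up to positive factors, rows of the nonsingular matrix $J$. They are therefore independent, and $t=0$.
\end{proof}

\section{Five-dimensional system}\label{sec:two}

\begin{theorem}\label{thm:two}
Under Eq.~\eqref{ineq}, the two-community model has at most two stable equilibria if $0<\delta\le2/3$ and at most four if $2/3<\delta<1$. For every $\delta$, the bound is attained with $\theta_{11}=\theta_{22}$ and $\omega>0$.
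\end{theorem}

We write $(x,y,n_1,n_2,n)$ for $(x_1,x_2,n_{11},n_{22},n_{12})$ and set $p_i=z_{ii}/2$, $z=z_{12}$, and $r=(1-\delta)/\delta$. After absorbing a factor $\delta$ into the payoffs, we have
\[
F_1=rg(x,n_1)+g(y,n),\qquad F_2=rg(y,n_2)+g(x,n).
\]

For the upper bounds, we may assume $p_1+p_2\le z$ by reflection. Every stable equilibrium then has $x+y\le z$. Otherwise, $n=1$ and, say, $x>p_1$, so that $n_1=1$ and $F_1<0$, contrary to (C1). Each stable equilibrium thus lies in one of the two \emph{wings}, $x<p_1$ and $y<p_2$, or in the \emph{triangle} $x\ge p_1$, $y\ge p_2$, $x+y\le z$.

\subsection{Wing equilibria}\label{sec:wing}

We show that a wing contains no stable equilibrium if $\delta\le2/3$, and at most one otherwise.

Consider a stable equilibrium with $x<p_1$. We have $n_1=0$ and $F_1\le0$, which forces $n>0$ and hence $x+y=z$. Therefore, $y>p_2$, $n_2=1$, and $F_2\ge0$. The combination $h(x)F_1-h(y)F_2$ is thus nonpositive. It does not involve $n$ and equals
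\begin{equation}\label{Phi}
\Phi(x)=\omega(x-y)+r\bigl[\alpha(x)h(x)+\beta(y)h(y)\bigr],\qquad y=z-x.
\end{equation}
Equation~\eqref{ident} gives
\[
0\ge\Phi(x)>r\bigl[\alpha(x)^2+\beta(y)^2\bigr]-\alpha(x)\beta(y)\ge(2r-1)\alpha(x)\beta(y).
\]
Hence $r<1/2$, i.e., $\delta>2/3$.

Suppose that the wing contains two stable equilibria, with $x<x'$. Both communities are mixed at the second one, so $\Phi(x')=0$. There, $J$ acts on $(x,y,n)$, and $\det J$ is a positive multiple of
\[
\det\begin{pmatrix}rs(0)&s(n')&-h(y')\\s(n')&rs(1)&-h(x')\\1&1&0\end{pmatrix}
=h(x')[rs(0)-s(n')]+h(y')[rs(1)-s(n')]=\Phi'(x').
\]
Stability requires $\Phi'(x')<0$. The coefficient of $x^2$ in $\Phi$ is $r(a-b+c-d)^2\ge0$, so $\Phi$ is convex. We obtain $\Phi(x)>0$, a contradiction.

\subsection{Triangle equilibria}

We show in Appendix~\ref{app:tri} that the triangle contains at most two stable equilibria for any $\delta$. Together with Section~\ref{sec:wing}, this proves both upper bounds.

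\subsection{Coexistence of two and four stable equilibria}\label{sec:ex}

For any $r>0$, let $p_1=p_2=1/2$, $z=7/4$, $b=d=1$, and $c=1/(4r)$. The state
\[
(x,y,n_1,n_2,n)=\left(\frac12,\;1,\;\frac{\alpha(1/2)+a/r}{h(1/2)},\;1,\;0\right)
\]
has $F_1=0$ and $F_2=\alpha(1/2)-1/4>0$. For small $a>0$, we have $\omega>0$, $0<n_1<1$, and, by Eq.~\eqref{ident}, $s(n_1)<0$. The $2\times2$ matrix $J$ then has negative trace and positive determinant. This state is stable, and so is its mirror image under the exchange of the communities. Bistability thus occurs at every $\delta$.

Now let $r<1/2$, and let $t>1$ solve $r(1+t^2)=t$. We start on the boundary of the region given by Eq.~\eqref{ineq}, at
\begin{equation}\label{base}
(a,b,c,d)=(0,1,t,0),\qquad z=1,\qquad p_1=p_2=p.
\end{equation}
We show in Appendix~\ref{app:four} that, for small $p>0$, there is a stable equilibrium $(p,1-p,n_1,1,n)$ with $n_1,n\in(0,1)$. Fix such a $p$. This equilibrium and its mirror image persist under small parameter changes.

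We first decrease $c$ slightly, so that $r(1+c^2)<c$. We then make $a$, $d$, and $1-z$ positive and much smaller than this change. Now Eq.~\eqref{ineq} holds and $\omega>0$. The state
\[
(x,y,n_1,n_2,n)=\left(0,\;z,\;0,\;1,\;\frac{b-r\beta(z)}{h(0)}\right)
\]
has $F_2=0$, and $n$ is close to $1-rc\in(0,1)$. Moreover, $h(0)F_1=\Phi(0)$ is close to $r(1+c^2)-c<0$. Because $\sigma>0$, its $2\times2$ matrix $J$ has negative trace and positive determinant. This state and its mirror image are the third and fourth stable equilibria, which completes the proof of Theorem~\ref{thm:two}.

As a numerical illustration, take $\delta=0.9$, $\theta_{11}=\theta_{22}=11/9$, $\theta_{12}=2/3$, and unscaled payoffs $(a,b,c,d)=(0.1,1,5.5,5)$. The four stable equilibria have $(x,y)=(0.2,1)$, $(0.45,0.71)$, $(0.71,0.45)$, and $(1,0.2)$.

\section{$N$-community system with edge-dependent $\theta_{ij}$}\label{sec:N}

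\begin{theorem}\label{thm:N}
Fix payoffs satisfying Eq.~\eqref{ineq}. For $N\ge2$, let $M(N)$ be the largest number of stable equilibria over all symmetric $w_{ij}\ge0$ and $\theta_{ij}>0$.
\begin{itemize}
\item[(i)] If $a<b$ or $d<c$, in particular if $\omega>0$, then
\[
N!\,N^{-3\sqrt N-4}\le M(N)\le(4N+10)^N.
\]
\item[(ii)] If $a\ge b$ and $d\ge c$, then $M(N)\le2^N$.
\end{itemize}
\end{theorem}

\subsection{Upper bounds}\label{sec:upper}

In case (ii), $s\ge0$ on $[0,1]$. Equation~\eqref{trace} excludes mixed communities, and Lemma~\ref{lem:x} gives the bound.

For any payoffs, we show that a network in which community $i$ lies on $k_i\le N$ edges has at most
\begin{equation}\label{degree}
\prod_{i=1}^N(4k_i+10)
\end{equation}
stable equilibria. Consider the affine functions $x_i$, $x_i-1$, and $x_i+x_j-z_{ij}$ (one for each edge) on $\mathbb R^N$. A \emph{face} is a nonempty set obtained by prescribing the sign, $-$, $0$, or $+$, of each function.

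The number of faces is at most $\sum_I2^{|I|}$, where $I$ runs over the subfamilies with linearly independent gradients. This is the standard induction by deletion and restriction (cf.\ \cite{Zaslavsky}). Indeed, a new function either leaves a face intact or cuts it into three, and the middle piece is a face of the family restricted to the new hyperplane.

Each $I$ has a nonzero maximal minor, so its members can be assigned to distinct coordinates on which they depend. Exactly $k_i+2$ functions depend on $x_i$. Hence there are at most $\prod_i[1+2(k_i+2)]$ faces.

By (C2), the face containing a stable equilibrium determines which variables equal $0$ and which equal $1$. The remaining variables solve a square system consisting of at most $N$ equations $F_i=0$, of degree at most two, and one linear equation for each active edge. By (C3), the solution is nonsingular. By B\'ezout's inequality \cite{Fulton}, the number of isolated solutions of a square polynomial system is at most the product of the degrees. Each face thus carries at most $2^N$ stable equilibria, which proves Eq.~\eqref{degree}.

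\subsection{Adding a block of communities}

Consider a new community joined to $K$ old ones by edges with staggered thresholds. As its cooperation increases, these edges become replete one at a time, and its payoff advantage falls along a staircase. We cancel the slope of this staircase by competition among $m$ new communities. Each of them can then rest on any step, subject to one constraint for the whole block.

For a mixed community $j$ at a stable equilibrium, let $\chi_j$ be the diagonal entry of $-J^{-1}$ belonging to $x_j$. It is the first-order shift of $x_j$ per unit constant added to $\dot x_j$. The following stability criterion is proved in Appendix~\ref{app:weak}.

\begin{lemma}\label{lem:weak}
Let $E$ be a stable equilibrium. Add new communities, and new edges each having at least one new end, with fixed thresholds and rates $\eta\hat w_{ij}$. Suppose that, with the old variables held at $E$, a state $\hat E$ of the new variables satisfies (C1), (C2), and the following conditions.
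\begin{itemize}
\item[(a)] Each new community $i$ is mixed and has a loop with $s(n_{ii})<0$.
\item[(b)] Each new community $i$ lies on exactly one active edge. Its other end $\pi(i)$ is old and mixed, and $\chi_{\pi(i)}\ge0$.
\item[(c)] The numbers $\Omega_i=\phi(x_i)\,\hat w_{i\pi(i)}h(x_{\pi(i)})\,\kappa_{i\pi(i)}\phi(n_{i\pi(i)})$ are distinct.
\end{itemize}
Then, for all small $\eta>0$, the enlarged network has a stable equilibrium that has the same mixed communities and active edges as $(E,\hat E)$ and tends to $(E,\hat E)$ as $\eta\to0$.
\end{lemma}

\begin{lemma}\label{lem:block}
Assume $\sigma>0$. Fix integers $m,K\ge1$ and numbers $\xi_0,\dots,\xi_K\in[0,1]$, $y_0\in(0,1/2]$, $\tau>0$, and $z_\pm\in(0,2)$ such that
\[
(K+1)\tau\le y_0,\qquad z_-\le2y_0,\qquad z_+\ge\xi_0+2y_0.
\]
There is $\varepsilon_0>0$ with the following property. Suppose that a network containing communities labeled $0,\dots,K$ has $M$ stable equilibria, at each of which $|x_j-\xi_j|<\varepsilon_0$ for $0\le j\le K$ and communities $1,\dots,K$ are mixed with $\chi_j\ge0$. Then one can add $m$ communities, using only the thresholds $z_\pm$ and $\xi_j+y_0+j\tau$ $(1\le j\le K)$, to obtain at least $MK^{m-1}/m$ stable equilibria. These arise from Lemma~\ref{lem:weak} for all small $\eta$, and their new communities satisfy $y_0<x_i<y_0+(K+1)\tau$.
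\end{lemma}

\begin{proof}
We give each new community $i$ the following edges, with $u_i$ to be determined.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Other end&$\hat w$&Threshold\\\hline\hline
$i$ itself&$1/2$&$z_-$\\\hline
each other new community&$1$&$z_-$\\\hline
old community $j\in\{1,\dots,K\}$&$\sigma\tau/[2h(\xi_j)]$&$\xi_j+y_0+j\tau$\\\hline
old community $0$&$u_i$&$z_+$\\\hline
\end{tabular}
\end{center}
Suppose first that $x_j=\xi_j$ for $0\le j\le K$. For $\ell\in\{1,\dots,K\}^m$, set $x_i=y_0+\ell_i\tau$ for each new $i$. To satisfy (C2), we put the edges within the block in state $1$ and the edges to community $0$ in state $0$. The edge from $i$ to $j\in\{1,\dots,K\}$ has state $1$ if $j<\ell_i$, state $0$ if $j>\ell_i$, and some state $\nu_i\in(0,1)$ if $j=\ell_i$.

Let $L=\sum_i\ell_i$ and $\Gamma=\sum_{j=1}^K\alpha(\xi_j)/h(\xi_j)<K$. Because $g(x_i,1)=-\beta(y_0)-\sigma\tau\ell_i$, we obtain
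\begin{align}
F_i/\eta&=-\left(m-\tfrac12\right)\beta(y_0)-\sigma\tau L+\frac{\sigma\tau}2\ell_i+\frac{\sigma\tau}2\bigl[\Gamma-(\ell_i-1)-\nu_i\bigr]+u_i\alpha(\xi_0)\notag\\
&=-\left(m-\tfrac12\right)\beta(y_0)-\sigma\tau L+\frac{\sigma\tau}2(\Gamma+1-\nu_i)+u_i\alpha(\xi_0).\label{cancel}
\end{align}
This depends on $\ell$ only through $L$, which takes at most $mK$ values. Fix a value of $L$ shared by at least $K^{m-1}/m$ vectors $\ell$.

Each $\Omega_i$ is $\phi(\nu_i)$ times a positive number depending only on $\ell_i$. A generic $\nu\in(0,1)^m$ therefore satisfies (c) for all $\ell$ at once. Fix such a $\nu$, and define $u_i$ by equating Eq.~\eqref{cancel} to zero. We have $u_i>0$ because $\beta(y_0)>\sigma y_0>\sigma\tau\Gamma$ and $L\ge1$. Condition (a) holds because $s(1)=-\sigma<0$.

Now keep all parameters fixed and let the old $x_j$ vary near $\xi_j$. For each selected $\ell$, the active edge of $i$ determines $x_i$, and then $F_i=0$ determines $\nu_i$. Both depend continuously on the old $x_j$. The remaining requirements on the new variables are finitely many open conditions, so they persist when $|x_j-\xi_j|<\varepsilon_0$ for a suitable $\varepsilon_0$. This number does not depend on the old network.

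Condition (b) holds by hypothesis. We apply Lemma~\ref{lem:weak} to each of the finitely many pairs $(E,\ell)$. The resulting equilibria have different limits as $\eta\to0$, so they are distinct for small $\eta$.
\end{proof}

\subsection{Lower bound}

By reflection, we may assume $\sigma>0$. Call an equilibrium \emph{pinned} if every community is mixed and is connected to an active loop by a possibly empty path of active edges. At a pinned stable equilibrium, $\chi_j=0$ for all $j$. Indeed, the community components $X_i$ of $J^{-1}\mathbf e_j$ satisfy $X_i+X_k=0$ on each active edge $\{i,k\}$, including loops, so they all vanish.

Let $\mathcal P(N,M)$ be the following statement: for every $\varepsilon>0$, some $N$-community network has at least $M$ pinned stable equilibria with $|x_i-1/2|<\varepsilon$ for all $i$. We verify $\mathcal P(2,1)$ in Appendix~\ref{app:start1}. For $N\ge2$, we claim that
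\begin{equation}\label{step}
\mathcal P(N,M)\ \Longrightarrow\ \mathcal P\bigl(N+m,\;M(N-1)^{m-1}/m\bigr).
\end{equation}
Given $\varepsilon<1/2$, use Lemma~\ref{lem:block} with $K=N-1$, $\xi_j=y_0=1/2$, $\tau=\varepsilon/N$, $z_-=1$, and $z_+=3/2$. Apply it to the network that $\mathcal P(N,M)$ supplies for the tolerance $\min\{\varepsilon,\varepsilon_0\}$. Each new community has an active edge to an old one, so the resulting equilibria are pinned. For small $\eta$, they meet the tolerance $\varepsilon$. This proves Eq.~\eqref{step}.

To reach $N\ge3$ communities from two, let $q=\lceil\sqrt N\rceil$ and add at most $q$ blocks of size at most $q$. A block of size $m$ multiplies the count by $K^{m-1}/m\ge K^m/N^2$. For the block containing the $j$th community, $K\ge\max\{1,j-q-1\}$. Therefore,
\[
M(N)\ge(N-q-1)!\,N^{-2q}\ge N!\,N^{-3q-1}\ge N!\,N^{-3\sqrt N-4}.
\]
For $N=2$, the bound follows from $\mathcal P(2,1)$. This completes the proof of Theorem~\ref{thm:N}.

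The dependence on the degree in Eq.~\eqref{degree} is also of the right order in case (i). For all sufficiently large $k$ and all $N\ge k$, take a disjoint union of our networks with sizes between $\lfloor k/2\rfloor$ and $k$. Its degrees are at most $k$, and by Stirling's formula it has at least $(k/6)^N$ stable equilibria.

\section{$N$-community system with $\theta_{ij}=\theta$}\label{sec:common}

The preceding construction tunes the recovery ratios. When all ratios are equal, we can stagger the states of the old communities instead.

\begin{theorem}\label{thm:common}
Fix $\theta>0$ and payoffs satisfying Eq.~\eqref{ineq} and $\omega>0$. Assume either that $d<c$ and $\theta>1$, or that $a<b$ and $\theta<1$. For all large $N$, there is a weighted $N$-community network with $\theta_{ij}=\theta$ on every edge that has at least
\[
\exp\bigl[N\log N-N\log\log N-O(N)\bigr]=N^{N-o(N)}
\]
stable equilibria.
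\end{theorem}

\begin{proof}
By reflection, we may assume that $\sigma>0$ and that the common threshold satisfies $z<1$. Let
\[
y_0=z/2,\qquad\tau=y_0/(K+1),\qquad\xi_0=0,\qquad\xi_j=y_0-j\tau\quad(1\le j\le K).
\]
In Appendix~\ref{app:start2}, we construct a network of $2K+2$ communities with all thresholds equal to $z$. It has a stable equilibrium with $x_j=\xi_j$ for $0\le j\le K$ and $\chi_j>0$ for $1\le j\le K$.

Apply Lemma~\ref{lem:block} with $z_\pm=z$ and $m=N-2K-2$. All new thresholds equal $z$, because $\xi_j+y_0+j\tau=z$. We obtain at least $K^{m-1}/m$ stable equilibria, and the choice $K=\lfloor N/\log N\rfloor$ gives the claim.
\end{proof}

The payoff matrices used for numerical demonstration in \cite{BFM} have $(a,b,c,d)=(2,1,5,2)$. Theorem~\ref{thm:common} applies to them for every $\theta>1$, including the values $5$ and $8$ used there.

\section{Discussion}

We determined how far the multistability found in \cite{BFM} can go. With two communities, bistability is possible at arbitrarily weak coupling. A third stable equilibrium requires $\delta>2/3$, and a fifth never occurs. Two of the four equilibria constructed in Section~\ref{sec:ex} have $x$, $y$, $n_{12}$, and one within-community environment strictly between $0$ and $1$. Table~2 of \cite{BFM} lists these two types as never stable, so those entries do not hold for general payoffs.

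Superexponential growth depends on placing the environments on edges. Suppose instead that there are at most $N$ environmental variables, such as a global one or one per community, each obeying Eq.~\eqref{dn} with some affine function of $x$ as its last factor. Classifying each variable as $0$, $1$, or intermediate and applying B\'ezout's inequality gives at most $3^{2N}2^N=18^N$ stable equilibria. With edge environments, an equilibrium also records which of its many edges holds each community in place.

Balancing a staircase against linear feedback is a known source of multistability in neural integrators \cite{Koulakov} and in neural networks with multistep activation functions \cite{Zeng}, and Lemma~\ref{lem:block} borrows this idea. In those models, the steps come from additional bistable units or from a prescribed nonlinearity. Here the game is fixed, and the same communities supply steps to all communities added after them. This reuse yields the factorial, whereas weakly coupling copies of a fixed multistable unit yields only an exponential count \cite{Boudourides}.

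Several questions remain. First, in case (i) of Theorem~\ref{thm:N}, the limit points of $M(N)^{1/N}/N$ lie in $[1/e,4]$, and we have not determined the constant. Second, our large networks use widely separated rates, and we give no lower bound on basin sizes or convergence rates. The counts for unweighted and random networks are open. Third, we have not counted nonhyperbolic equilibria or oscillatory attractors.

\begin{appendices}

\section{Triangle equilibria of the five-dimensional system}\label{app:tri}

Define
\[
U_1(x,y,n)=g(y,n)-r\beta(x),\qquad U_2(x,y,n)=g(x,n)-r\beta(y).
\]
Both functions are strictly decreasing in $n$, and
\begin{equation}\label{Udiff}
U_2-U_1=(x-y)\,[s(n)+r\sigma].
\end{equation}
Because $F_1=U_1+r(1-n_1)h(x)$, a stable equilibrium in the triangle satisfies
\begin{equation}\label{Usign}
U_1<0\ \text{ if }x=p_1,\qquad U_1=0\ \text{ if }p_1<x<1,\qquad U_1>0\ \text{ if }x=1.
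\end{equation}
The same holds for $U_2$, $y$, and $p_2$. At least one community is mixed, because $x,y>0$ and $x+y<2$.

\subsection*{Case 1: $\sigma\le0$}

Here $s(1)\ge0$, so Eq.~\eqref{trace} forces $x=p_1$ or $y=p_2$. Let $\bar y=\min\{1,z-p_1\}$ and $\bar x=\min\{1,z-p_2\}$. If $x=p_1$ and $p_2<y<\bar y$, then $J$ acts on $(x,y,n_1)$ and $\det J$ is a positive multiple of $s(1)\ge0$, which excludes stability. By symmetry, the only candidates are $(p_1,p_2)$, $(p_1,\bar y)$, and $(\bar x,p_2)$.

Suppose that all three are distinct and stable. Then $p_1+p_2<z$, so $n=0$ at $(p_1,p_2)$. Let $n_1$ and $n_2$ be the loop states there. Because $U_2\ge0$ at $(p_1,\bar y)$, we have $\alpha(p_1)\ge r\beta(\bar y)$. The affine function $y\mapsto rg(y,n_2)+\alpha(p_1)$ therefore vanishes at $p_2$ and is positive at $\bar y>p_2$. Hence $s(n_2)>0$. In the same way $s(n_1)>0$, contradicting Eq.~\eqref{trace}.

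\subsection*{Case 2: $\sigma>0$}

We say that an equilibrium is of type 1 if $x=p_1$ or $y=1$, of type 2 if $y=p_2$ or $x=1$, and central if it is of neither type. The following two claims give the bound.

\medskip\noindent\emph{There is at most one stable equilibrium of each type.}
By symmetry, it suffices to treat type 1. Points of type 1 have $x<1$ and lie on a path along which both coordinates are nondecreasing. Suppose that $(x,y,n)$ and $(x',y',n')$ are distinct stable equilibria on this path, with $x\le x'$ and $y\le y'$. Then $x+y<z$, so $n=0$.

If $y=1$, then $x'>x\ge p_1$. Equation~\eqref{Usign} gives $0=U_1(x',1,n')<U_1(x,1,0)\le0$, which is impossible.

If $y<1$, then $x=p_1$ and $y'>y$. The signs of $U_2$ at the two equilibria give
\[
\alpha(p_1)\le r\beta(y)<r\beta(y')\le g(x',n')\le\alpha(x').
\]
Hence $x'\ne p_1$ and $y'=1$. At the second equilibrium, $U_1=0<U_2$, so Eq.~\eqref{Udiff} yields $s(n')<0$. Therefore,
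\[
\alpha(y)\ge g(y,n')>g(1,n')=r\beta(x')>r\beta(p_1).
\]
This says that $U_1>0$ at the first equilibrium, contradicting Eq.~\eqref{Usign}.

\medskip\noindent\emph{A stable central equilibrium is the only stable equilibrium in the triangle.}
At a central equilibrium, $U_1=U_2=0$. Let $\mathbf v=(1,-1)^\top$, extended by $0$ if the inter-community edge is active. If $s(n)+r\sigma=0$, then $J\mathbf v=0$. Stability and Eq.~\eqref{Udiff} therefore give $x=y=\mu$ for some $\mu$.

Then $\mathbf v$ is an eigenvector of $J$ with eigenvalue $-\phi(\mu)[s(n)+r\sigma]$. Because $\operatorname{tr}J=-2\phi(\mu)r\sigma$, the other eigenvalues sum to $\phi(\mu)[s(n)-r\sigma]$. Hence $|s(n)|<r\sigma$.

Let $(x',y',n')$ be another stable equilibrium in the triangle, with the communities labeled so that $x'\le y'$. If $x'+y'\ge2\mu$, then $y'>\mu$ and $y'-\mu\ge|x'-\mu|$. We obtain
\[
U_2(x',y',n)=s(n)(x'-\mu)-r\sigma(y'-\mu)<0\le U_2(x',y',n'),
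\]
so $n'<n$. If $x'+y'\le2\mu$, then $x'<\mu$ and $\mu-x'\ge|y'-\mu|$. We obtain
\[
U_1(x',y',n)=s(n)(y'-\mu)+r\sigma(\mu-x')>0\ge U_1(x',y',n'),
\]
so $n'>n$. The two equilibria thus have different values of $x+y$, and the one with the smaller sum has the larger inter-community state. However, its sum is less than $z$, so that state is $0$ by (C2). This is a contradiction.

\section{Equilibrium with two active edges}\label{app:four}

For the parameters in Eq.~\eqref{base}, we have $h(x)=1+(t-1)x$, and Eq.~\eqref{Phi} becomes $\Phi(x)=rx[2t+(t-1)^2x]$. Set $x=p$, $y=1-p$, and $n_2=1$. Then $h(x)F_1-h(y)F_2=\Phi(p)-rn_1h(p)^2$. Solving $F_1=F_2=0$ gives
\[
n=\frac{1-p}{(1+t^2)h(p)},\qquad n_1=\frac{p\,[2t+(t-1)^2p]}{h(p)^2}.
\]
For small $p$, both values lie in $(0,1)$, and (C1) and (C2) hold. As $p\to0$, we have $\phi(n_1)/p\to2t$, $\phi(n)\to r^2$, and $s(n)\to-r(1+t)$.

Let $f=\phi(p)$. The characteristic polynomial of $J$ is
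\[
\det(\lambda^2I-f\lambda D+fH)=\lambda^4+f\gamma_1\lambda^3+f\gamma_2\lambda^2+f^2\gamma_3\lambda+f^2\gamma_4,
\]
where
\begin{align*}
D&=\begin{pmatrix}rs(n_1)&s(n)\\s(n)&rs(1)\end{pmatrix}\longrightarrow-r\begin{pmatrix}1&1+t\\1+t&t\end{pmatrix},\\
H&=\frac{rh(p)\phi(n_1)}p\begin{pmatrix}1&0\\0&0\end{pmatrix}+\phi(n)\begin{pmatrix}h(1-p)&h(1-p)\\h(p)&h(p)\end{pmatrix}\longrightarrow\begin{pmatrix}2rt+r^2t&r^2t\\r^2&r^2\end{pmatrix}.
\end{align*}
The coefficients have the positive limits
\[
\gamma_1\to r(1+t),\quad\gamma_2\to2rt+r^2(1+t),\quad\gamma_3\to2r^2t(t-r),\quad\gamma_4\to2r^3t.
\]
After division by $f^4$, the remaining Routh--Hurwitz condition is $\gamma_1\gamma_2\gamma_3-\gamma_3^2-\gamma_1^2\gamma_4>0$. Its left-hand side tends to
\[
2r^4t\,\bigl[2t(t-r)(1+r)+r(1+t)^2(t-1-r)\bigr].
\]
Because $r<1/2$ and $t>1$, the first term in the bracket exceeds $t^2$, and the second exceeds $-r^2(1+t)^2>-t^2$. Hence (C3) holds for small $p$.

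\section{Stability of weakly attached communities}\label{app:weak}

We prove Lemma~\ref{lem:weak}. Keep all variables that equal $0$ or $1$ fixed. Let $\mathbf u$ collect the remaining old variables, $\mathbf v$ the new $x_i$, and $\boldsymbol\nu$ the $n_{i\pi(i)}$.

We must solve $\dot{\mathbf u}=0$ together with $F_i/\eta=0$ and $x_i+x_{\pi(i)}=z_{i\pi(i)}$ for each new $i$. These equations are smooth in $\eta$. At $\eta=0$, they are solved by $(E,\hat E)$, and their Jacobian is block triangular. One diagonal block is the matrix $J$ of $E$. The other has the form $\left(\begin{smallmatrix}*&-\Lambda\\I&0\end{smallmatrix}\right)$ with $\Lambda$ positive diagonal. Both are invertible, so the solution continues smoothly in $\eta$. The strict inequalities in (C1) and (C2) persist.

Along this branch, the matrix in (C3) has the form
\[
J_\eta=\begin{pmatrix}J+O(\eta)&O(\eta)&-\eta\Pi^\top\Lambda_3\\O(\eta)&\eta D&-\eta\Lambda_1\\\Lambda_2\Pi&\Lambda_2&0\end{pmatrix},
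\]
where $\Pi\mathbf u=(x_{\pi(i)})_i$, the $\Lambda_k$ are positive diagonal matrices, and all blocks are smooth in $\eta$. At $\eta=0$, we have $\Lambda_1\Lambda_2=\operatorname{diag}(\Omega_i)$ and $D_{ii}=\phi(x_i)\hat w_{ii}s(n_{ii})<0$.

The eigenvalues of $J_\eta$ near those of $J$ have negative real part. The others belong to the invariant subspace that continues $\{\mathbf u=0\}$, the generalized kernel at $\eta=0$. This subspace depends smoothly on $\eta$, so it is a graph $\mathbf u=\eta(G_1\mathbf v+G_2\boldsymbol\nu)$ with smooth $G_1$ and $G_2$.

Apply $J_\eta$ to a vector of the graph with $\mathbf v=0$. The last two components of the image are $O(\eta)$, so by invariance the first is $O(\eta^2)$. Hence $G_2=J^{-1}\Pi^\top\Lambda_3$ at $\eta=0$. In the coordinates $(\mathbf v/\sqrt\eta,\boldsymbol\nu)$, the restriction of $J_\eta$ to the graph is therefore
\begin{equation}\label{reduced}
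\sqrt\eta\begin{pmatrix}0&-\Lambda_1\\\Lambda_2&0\end{pmatrix}+\eta\begin{pmatrix}D&0\\0&C\end{pmatrix}+O(\eta^{3/2}),\qquad C=\Lambda_2\Pi J^{-1}\Pi^\top\Lambda_3,
\end{equation}
with the blocks evaluated at $\eta=0$. The entry $C_{ii}$ is a positive multiple of $-\chi_{\pi(i)}$, so $C_{ii}\le0$.

By (c), the first matrix in Eq.~\eqref{reduced} has simple eigenvalues $\pm\mathrm i\sqrt{\Omega_i}$. Each of its spectral projections is supported on one pair of coordinates $(v_i,\nu_i)$ and has both diagonal entries equal to $1/2$ there. First-order perturbation of simple eigenvalues gives
\begin{equation}\label{eig}
\lambda=\pm\mathrm i\sqrt{\eta\Omega_i}+\frac\eta2(D_{ii}+C_{ii})+O(\eta^{3/2}).
\end{equation}
The real parts are negative for small $\eta>0$, which proves (C3).

\section{Initial networks}

In this appendix, $\sigma>0$.

\subsection{Edge-dependent $\theta_{ij}$}\label{app:start1}

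Let $N=2$, $z_{11}=z_{22}=1$, $z_{12}=3/2$, and $\bar n=\alpha(1/2)/h(1/2)$. Because $s(1)<0$, we can choose $n_{11},n_{22}\in(\bar n,1)$ with $s(n_{ii})<0$ and with different values of $\phi(n_{ii})/(n_{ii}-\bar n)$. Set $w_{12}=\eta$ and $w_{ii}=\eta\bar n/(n_{ii}-\bar n)$. Then $x_1=x_2=1/2$ and $n_{12}=0$ give a pinned equilibrium satisfying (C1) and (C2).

Its matrix $J$ is $\left(\begin{smallmatrix}\eta D&-\eta\Lambda_1\\\Lambda_2&0\end{smallmatrix}\right)$ with $D_{ii}<0$. The diagonal entries of $\Lambda_1\Lambda_2$ are proportional to $\phi(n_{ii})/(n_{ii}-\bar n)$ and hence distinct. Equations~\eqref{reduced} and \eqref{eig} apply with $C=0$, so the equilibrium is stable for small $\eta$. This proves $\mathcal P(2,1)$.

\subsection{Common $\theta$}\label{app:start2}

Assume $\omega>0$ and $z<1$. For each $j\in\{0,\dots,K\}$, take two communities $j$ and $j'$ with $x_j=\xi_j$ and $x_{j'}=z-\xi_j$. Join them by an active edge, and give $j'$ a loop in state $1$. For $j\ge1$, also join $j'$ to community $0$ by an edge in state $0$. This agrees with (C2). Because $x_0=0$, the matrix $J$ is block diagonal, with one block for each pair.

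For $j=0$, take $w_{00'}=1$ and $w_{0'0'}=\rho_0$. The equation $F_{0'}=0$ gives $n_{00'}=[b-\rho_0\beta(z)]/h(0)$. As $\rho_0\to0$, Eq.~\eqref{ident} yields $g(z,n_{00'})\to-\omega z/h(0)<0$. Fix $\rho_0>0$ so small that $n_{00'}\in(0,1)$ and $g(z,n_{00'})<0$. The $2\times2$ block of this pair has negative trace and positive determinant.

For $j\ge1$, write $x=\xi_j$ and $y=z-\xi_j$, and take $w_{jj'}=\varepsilon$, $w_{j'j'}=\varepsilon\rho$, and $w_{0j'}=\varepsilon u$. The equation $F_j=0$ gives $n_{jj'}=\alpha(y)/h(y)$, so that $s(n_{jj'})=-\psi$ with $\psi=\omega/h(y)>0$. The equation $F_{j'}=0$ gives $u=[\rho\beta(y)-\psi(y-x)]/b$. With $\zeta=\kappa_{jj'}\phi(n_{jj'})$, the block of this pair is
\[
\begin{pmatrix}0&-\varepsilon\phi(x)\psi&-\varepsilon\phi(x)h(y)\\-\varepsilon\phi(y)\psi&-\varepsilon\phi(y)\rho\sigma&-\varepsilon\phi(y)h(x)\\\zeta&\zeta&0\end{pmatrix}.
\]
Its characteristic polynomial is $\lambda^3+\gamma_1\lambda^2+\gamma_2\lambda+\gamma_3$, where
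\begin{align*}
\gamma_1&=\varepsilon\phi(y)\rho\sigma,\\
\gamma_2&=\varepsilon\zeta\,[\phi(x)h(y)+\phi(y)h(x)]+O(\varepsilon^2),\\
\gamma_3&=\varepsilon^2\zeta\,\phi(x)\phi(y)\,\{\rho\sigma h(y)-\psi[h(x)+h(y)]\}.
\end{align*}
Fix $\rho$ so large that $u>0$ and $\gamma_3>0$ for every $j$. For small $\varepsilon$,
\[
\gamma_1\gamma_2-\gamma_3=\varepsilon^2\zeta\,\phi(y)\,\{\rho\sigma\phi(y)h(x)+\psi\phi(x)[h(x)+h(y)]\}+O(\varepsilon^3)>0,
\]
so (C3) holds. Cramer's rule gives $\chi_j=\varepsilon\zeta\phi(y)h(x)/\gamma_3>0$. Finally, $F_0=g(z,n_{00'})+O(\varepsilon)<0$ for small $\varepsilon$, so (C1) holds as well.

\end{appendices}
\end{document}
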